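# Estimating the Optimal Value of Regularized Loss Minimization from Part of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual coordinate ascent returns a predictor together with a certified estimate of the optimal value. We ask how many examples must be read if only the value is wanted. For the SVM we determine the minimax error up to a constant factor, as a function of the size of the training set, the number of examples read, and the regularization parameter. No estimator improves on solving a random subsample by more than a constant factor. Even after reading 99% of the data, one cannot tell a separable training set from one on which every predictor is nearly as bad as zero. In contrast, when the data have exponential tails, the value can be estimated from polynomially fewer examples than training requires, for arbitrary labels. This polynomial saving disappears for stretched exponential tails.

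## 1 Introduction

Let $x_1,\dots,x_n$ be vectors in the unit ball of $\mathbb R^d$, each already multiplied by its label. Let $\phi$ be a convex loss and let $\lambda>0$. Our object of study is the number

$$
P^*=\min_{w\in\mathbb R^d}P(w),\qquad\text{where}\qquad P(w)=\frac1n\sum_{i=1}^n\phi(x_i^\top w)+\frac\lambda2\|w\|^2 .
$$

The main example is the SVM, for which $\phi(a)=[1-a]_+$ is the hinge loss. We also allow $n=\infty$, meaning that the average is an expectation and examples are drawn independently.

The accelerated Prox-SDCA method of Shalev-Shwartz and Zhang [1] solves the SVM to accuracy $\epsilon$ in time $\tilde O\big(d\,(n+\sqrt{n/(\lambda\epsilon)})\big)$. It certifies its accuracy, so it also delivers $P^*$. It reads every example, and at the default $\lambda=1/n$ mentioned in [1], the stochastic gradient bound of $1/(\lambda\epsilon)$ examples [2] is no smaller.

Sometimes the number $P^*$ is all that is needed, for instance when deciding whether a feature map is worth training on. *How much of the data can then be left unread?*

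There is reason to expect a saving. The support size of a distribution on $N$ points can be estimated from $N/\log N$ samples [3, 4]. In some regression models the best achievable error can be estimated from $o(d)$ samples [5].

Our main result is that the SVM admits no such saving. Suppose that $m$ examples are read, and put $\Delta=\frac1m-\frac1n$. The smallest possible worst-case error is

$$
\Theta\left(\min\Big\{1,\frac{\Delta}{\lambda}\Big\}+\min\Big\{1-\frac mn,\ \frac{\sqrt\Delta}{\lambda^{1/4}}\Big\}\right).
$$

This error is attained by solving the problem on a random subsample. The first term bounds the overfitting bias of that estimator. In the worst case, therefore, no jackknife, cross-validation scheme or extrapolation of the learning curve can improve its order. In the regime $1/(\lambda\epsilon)\gg n$, where acceleration helps, only a vanishing fraction of the examples can be skipped.

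The answer changes when the scores $x^\top w$ have light tails. The table lists the number of examples needed for the SVM, for $n=\infty$ and a small constant accuracy.

| Data | Task | Examples |
|---|---|---|
| Arbitrary | Training [2, 6] | $O(1/\lambda)$ |
| | Value, by the support-size method of [7] | $\Omega\big(1/(\lambda\log\frac1\lambda)\big)$ |
| | Value, **this paper** | $\Theta(1/\lambda)$ |
| Tails $e^{-t}$ | Training | $\Theta(1/\lambda)$ |
| | Value, **this paper** | $O\big((1/\lambda)^{1-c}\big)$ for some $c>0$ |
| Tails $e^{-t^\tau}$, $\tau<1$ | Value, **this paper** | $(1/\lambda)^{1-o(1)}$ |

**Technical contribution:** The lower bound hides one bit in the training set by applying secret sharing recursively along a tree. Erasing a random fraction of the examples hides the bit, while the complete training set determines it robustly.

We then make the SVM itself decode the bit. The decoder is a linear program, and we write each of its constraints as a group of training examples. The difficulty is that the tree has unboundedly many levels, while the number of examples and the norm of $w$ are limited. We store the variables of higher levels at larger scales. A violated constraint is then expensive even if few examples enforce it, and a satisfied constraint costs nothing because the hinge loss is one-sided. With a suitable scale, both costs are summable over the levels.

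For light tails, we approximate a constant number of gradient steps by a polynomial in the data distribution and estimate that polynomial without bias. The estimated iterates are far from the true ones in norm. Their error in each fixed direction is small, however, and this is enough for the value.

**Additional related work:** The closest positive results are those of Kong and Valiant [5]. They treat linear regression, and a logistic model with Gaussian features. Our estimator handles general Lipschitz convex losses and assumes no model for the labels. Polynomial approximation followed by unbiased estimation goes back at least to [8].

The closest lower bound is that of Blais, Ferreira Pinto and Harms [7], who reduce support-size estimation to testing classes such as halfspaces. Applied to orthogonal examples, their method gives the second row of the table. It cannot remove the logarithm, because support size really can be estimated with that saving. Whether the logarithm can be removed is exactly the question of whether estimating is easier than training.

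Several ingredients of our proofs are borrowed. Secret sharing is due to Shamir [9], and it appears in the study of broadcasting on trees in [10]. Codes are a standard source of linear lower bounds in property testing [11], and the linear program is of the kind used in LP decoding [12]. The hidden-direction construction in Appendix C follows [13]. The failure of polynomial approximation beyond exponential tails was used in learning theory in [14]. The upper bound in Theorem 1 is a finite-population form of a standard fast-rate argument [6].

Lower bounds for gradient and proximal queries [15], and recent bounds for matrix-vector queries [16, 17], concern finding a solution through a restricted oracle. Here every example that is read is revealed in full, and only a number is requested.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$. A loss is **admissible** if it is convex, nonnegative and $1$-Lipschitz, with $\phi(0)\le1$. For such a loss, $P^*\in[0,1]$ and the minimizer satisfies $\|w^*\|\le\sqrt{2/\lambda}$.

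An **estimator** knows $n,d,\lambda$ and $\phi$. It reads at most $m$ examples, chosen adaptively when $n$ is finite, and outputs a number $\hat P$. It may use randomness and unlimited computation. For the hinge loss, the **minimax error** is

$$
\mathcal R(n,m,\lambda)=\inf_{\text{estimators}}\ \sup_{d,\ \text{data}}\ \mathbb E|\hat P-P^*| .
$$

We use the standard **two-prior bound**. Suppose that $P^*\le a$ under one distribution over training sets and $P^*\ge a+\gamma$ under another. Suppose also that the two laws of what the estimator sees are within $1/2$ in total variation. Then its worst-case error is at least $\gamma/8$. To see this, threshold $\hat P$ at $a+\gamma/2$ and apply Markov's inequality.

A distribution of examples has **$(K,\tau)$-tails** if

$$
\mathbb E\exp\left(\Big(\frac{|x^\top w|}{K\sqrt\lambda}\Big)^{\tau}\right)\le2\qquad\text{for every unit vector }w .
$$

Thus every predictor with $\lambda\|w\|^2\le1$ has scores whose tails decay like $e^{-(t/K)^\tau}$.

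Finally, we need **Bernstein's weighted approximation theorem**; see [18, Section 1]. Let $a,\delta>0$, and let $f$ be continuous with $f(t)e^{-a|t|}\to0$ as $|t|\to\infty$. Then some polynomial $\psi$ satisfies $|\psi(t)-f(t)|\le\delta e^{a|t|}$ for all real $t$.

## 3 Main Results

Section 3.1 treats arbitrary data, and Section 3.2 treats data with light tails. Theorem 1 is proved in Section 4. The other theorems are proved in the appendix.

### 3.1 Arbitrary data

**Theorem 1.** *There is a universal constant $C_0$ for which the following holds. Let $\lambda\le1/C_0$ and $C_0\le m\le n-C_0$, where $n$ may be infinite, and let $\Delta=\frac1m-\frac1n$. Then*

$$
\mathcal R(n,m,\lambda)=\Theta\left(\min\Big\{1,\frac{\Delta}{\lambda}\Big\}+\min\Big\{1-\frac mn,\ \frac{\sqrt\Delta}{\lambda^{1/4}}\Big\}\right).
$$

*The upper bound holds for every admissible loss. It is attained by the optimal value of the problem restricted to $m$ uniformly chosen examples.*

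The next theorem separates two extreme situations, and its statement involves no loss function.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all $n\ge C$, there are two distributions over training sets of $n$ examples with the following properties.*

1. *Under the first, there is always a $w$ with $\|w\|^2\le Cn$ and $x_i^\top w\ge1$ for all $i$.*
2. *Under the second, there is always an $\alpha\in[0,1]^n$ with $\sum_i\alpha_i\ge(1-\eta)n$ and $\sum_i\alpha_ix_i=0$.*
3. *For any algorithm that reads at most $(1-\eta)n$ examples, the two laws of its output are within $\eta$ in total variation.*

In the second case, $\alpha$ is a feasible point of the SVM dual whose value is at least $1-\eta$ for every $\lambda$.

### 3.2 Data with light tails

In this subsection $n=\infty$. For a polynomial $\psi(t)=\sum_{k\le p}c_kt^k$, define

$$
\psi[z;u^1,\dots,u^p]=\sum_{k=0}^pc_k\prod_{l=1}^kz^\top u^l .
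$$

If $u^1,\dots,u^p$ are independent with mean $u$, this is an unbiased estimate of $\psi(z^\top u)$. The following procedure uses it to simulate gradient descent. Its parameters are specified in Appendix B.

> **Procedure Estimate-Value**
>
> **Parameters:** polynomials $\psi_0\approx\phi$ and $\psi_1\approx\phi'$ of degree at most $p$, where $p\ge2$; step size $1/H$; depth $t^*$; batch size $b$.
>
> **Subroutine Iterate$(t)$:**
> 1. If $t=0$, return $0$.
> 2. Obtain $u^0,\dots,u^p$ from independent calls to Iterate$(t-1)$.
> 3. Draw fresh examples $x_1,\dots,x_b$ and set $z_i=x_i/\sqrt\lambda$.
> 4. Return $(1-\frac1H)u^0-\frac1{Hb}\sum_i\psi_1[z_i;u^1,\dots,u^p]\,z_i$.
>
> **Main:**
> 1. Obtain $u^1,\dots,u^p$ from independent calls to Iterate$(t^*)$.
> 2. Draw fresh examples $x_1,\dots,x_b$ and set $z_i=x_i/\sqrt\lambda$.
> 3. Output $\hat P=\frac1b\sum_i\psi_0[z_i;u^1,\dots,u^p]+\frac12(u^1)^\top u^2$.

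**Theorem 3.** *Fix an admissible loss and $K,\epsilon>0$. There is a $c>0$ such that, for every $\lambda\le1$, Estimate-Value with suitable parameters has $\mathbb E|\hat P-P^*|\le\epsilon$ on every distribution with $(K,1)$-tails. It uses $O((1/\lambda)^{1-c})$ examples and $O(d)$ time per example. The assumption $\|x\|\le1$ may be relaxed to $\mathbb E\|x\|^4\le1$.*

The exponent $c$ and the implied constants depend on $\phi$, $K$ and $\epsilon$. The exponent given by our proof is very small, so we make no practical claim for the procedure.

**Remark 1.** Training still needs $\Omega(1/\lambda)$ examples under this assumption. Let $d=1/\lambda$ and $x=z/\sqrt d$. Here $z\in\{\pm1\}^d$ has independent coordinates, and its mean $\mu$ is uniform in $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives $(O(1),1)$-tails.

In the variable $u=\sqrt\lambda\,w$, the SVM objective is at least $1-\mu^\top u+\frac12\|u\|^2$. A coordinatewise Hellinger bound gives $\mathbb E\|\mathbb E[\mu\mid\text{sample}]\|^2\le2m/d$. Hence every learner has expected objective at least $1-m/d$. On the other hand, taking $u=\mu/2$ and using $[1-a]_+\le(1-a/2)^2$ gives $P^*\le3/4$.

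The tail exponent $\tau=1$ in Theorem 3 is sharp.

**Theorem 4.** *Consider the hinge loss and fix $\tau\in(0,1)$. There are $K,\epsilon>0$ such that, for every $c>0$ and all sufficiently small $\lambda$, no estimator that uses $(1/\lambda)^{1-c}$ examples has error at most $\epsilon$ on all distributions with $(K,\tau)$-tails.*

## 4 Proof of Theorem 1

### The upper bound

Let $S$ be the subsample, let $P_S$ be its objective, and let $P_S^*=\min P_S$. An optimal dual solution of the full problem satisfies

$$
-\alpha_i^*\in\partial\phi(x_i^\top w^*),\qquad|\alpha_i^*|\le1,\qquad\lambda w^*=\frac1n\sum_i\alpha_i^*x_i .
$$

Since $P_S$ is $\lambda$-strongly convex,

$$
0\le P_S(w^*)-P_S^*\le\frac1{2\lambda}\Big\|\frac1n\sum_{i}\alpha_i^*x_i-\frac1m\sum_{i\in S}\alpha_i^*x_i\Big\|^2 .
$$

The variance of a sample mean is at most $2\Delta$ times the mean square in the population. The right-hand side therefore has expectation at most $\Delta/\lambda$.

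The losses $\phi(x_i^\top w^*)$ lie in $[0,1+\sqrt{2/\lambda}]$ and have mean at most $1$. For $\lambda\le1/4$ their mean square is thus at most $2/\sqrt\lambda$. This gives

$$
\mathbb E|P_S(w^*)-P^*|\le2\sqrt\Delta\,\lambda^{-1/4}.
$$

Moreover, $P_S(w^*)-P^*$ equals $1-m/n$ times the difference between the mean losses inside and outside $S$. Its expected absolute value is therefore also at most $2(1-m/n)$. Together with $|P_S^*-P^*|\le1$, these bounds prove the upper bound.

### The construction

Fix a power of two $q_0\ge16$ and an integer $T\ge1$. Let $q_j=2^jq_0$, let $\mathbb F_j$ be the field with $q_j$ elements, and let

$$
B_0=1,\qquad B_{j+1}=q_jB_j,\qquad Q=q_0T .
$$

Take a forest of $M$ trees of height $h\ge1$, where $1\le M<q_h$. Leaves are at level $0$. A node at level $j+1$ has $q_j$ children, indexed by $c\in\mathbb F_j$. There are $L=MB_h$ leaves, and $L/B_j$ nodes at level $j$. For any $L'\ge q_0$ we can choose $h$ and $M$ so that $L'/2\le L\le L'$.

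Since $q_{j+1}\le q_j^2$, we can assign to the elements $s\in\mathbb F_{j+1}$ distinct polynomials $\pi_s(c)=s_1c+s_2c^2$ over $\mathbb F_j$.

A **state** of a node at level $j$ is a pair $(s,r)$. Its **symbol** $s$ lies in $\mathbb F_j$. Its second component $r$ lies in $\mathbb F_{j-1}$ if $j\ge1$, and in $\{1,\dots,T\}$ if $j=0$. An internal node in state $(s,r)$ gives its child $c$ the symbol $\pi_s(c)+r$. Two facts follow at once.

- **(F1)** If $r$ is uniform, then the symbol of any single child is uniform, whatever $s$ is.
- **(F2)** Two states with different symbols give the same symbol to at most two children, because a nonzero polynomial of degree at most two has at most two roots.

Given a bit $\omega\in\{0,1\}$, we draw a true state $(\sigma_v,r_v)$ for each node $v$, from the top down. Every root has the symbol $\omega$, and the $r_v$ are independent and uniform.

The vector $w$ has a coordinate $w_{v,s,r}$ for each node and each of its states, except that roots have coordinates only for $s=1$. For a node $v$ at level $j$, write

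$$
\mu_v(s,r)=\frac{w_{v,s,r}}{B_j^{1/3}},\qquad\mu_v(s)=\sum_r\mu_v(s,r),\qquad\mu_v(*)=\sum_s\mu_v(s),
$$

where absent coordinates count as zero.

For a leaf $v$, let $\mathbf 1_v$ be the indicator vector of its $Q$ coordinates. The leaf contributes $Q-1$ **private examples**,

$$
x_{v,s,r}=\frac1{2Q}\mathbf 1_v-e_{v,s,r},\qquad(s,r)\ne(\sigma_v,r_v).
$$

They have norm at most $1$. The true state of a leaf is recorded only by the absence of its example. Every other example will be **public**, meaning that it depends neither on $\omega$ nor on the true states.

The first lemma shows that a short list of public examples can decode $\omega$.

**Lemma 1.** *There is a public list $Z$ of at most $CL\sqrt T$ vectors in the unit ball, where $C$ depends only on $q_0$, with the following properties.*

*(a) If $\omega=1$, there is a $\bar w\ge0$ such that $\|\bar w\|^2\le2L$, $z^\top\bar w\ge0$ for all $z\in Z$, and $x^\top\bar w=1/(2Q)$ for every private example $x$.*

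*(b) If $\omega=0$, then for every $w$ and every $\theta\in[\frac14,1]$,*

$$
\sum_{v\text{ leaf}}\big(\mu_v(\sigma_v)-\theta\mu_v(*)\big)\le\sum_{z\in Z}[-z^\top w]_+ .
$$

*Proof.* If $u$ is child $c$ of $v$, and $a$ is a possible symbol of $u$, let

$$
\delta_u(a)=\mu_u(a)-\sum_{(s,r):\ \pi_s(c)+r=a}\mu_v(s,r).
$$

Define the penalty

$$
\Psi(w)=\sum_{j=0}^{h-1}B_j\sum_{u\text{ at level }j}\sum_a|\delta_u(a)|\;+\;3\sum_{j=1}^hB_j\sum_{v\text{ at level }j}\sum_{s,r}[-\mu_v(s,r)]_+ .
$$

Since $|t|=[t]_++[-t]_+$, this is a sum of terms of the form $[-y^\top w]_+$. A node at level $j$ contributes $O(q_j)$ terms with $\|y\|=O(B_j^{2/3}\sqrt{Tq_j})$. It also contributes at most $q_j^2$ terms with $\|y\|=3B_j^{2/3}$.

For each term, put $\lceil\|y\|\rceil$ copies of $y/\lceil\|y\|\rceil$ into $Z$. Then $\Psi(w)=\sum_{z\in Z}[-z^\top w]_+$, and

$$
|Z|=O\Big(L\sqrt T\sum_{j\ge0}q_j^2B_j^{-1/3}\Big).
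$$

The series converges because $q_j=2^jq_0$, while $B_j\ge2^{j(j-1)/2}$.

For (a), choose $\bar w$ so that each $\mu_v(\cdot,\cdot)$ is the indicator of the true state of $v$. This is possible because the roots have the symbol $1$. Then $\Psi(\bar w)=0$, and each private example has score $1/(2Q)$. Also,

$$
\|\bar w\|^2=L\sum_{j\le h}B_j^{-1/3}\le L\sum_{j\ge0}16^{-j/3}\le2L .
$$

For (b), let $\theta_0=\theta$ and $\theta_{j+1}=\theta_j-2/q_j$. All these numbers lie in $[0,1]$, since $\sum_j2/q_j\le1/4$. For a node $v$ at level $j$, put $G_v=\mu_v(\sigma_v)-\theta_j\mu_v(*)$.

Fix a node $v$ at level $j+1$. Let $A(s,r)$ be the fraction of its children to which the state $(s,r)$ gives their true symbol. The coefficients of the $\mu_u(a)$ in $G_u$ lie in $[-1,1]$. The definition of $\delta_u$ therefore gives

$$
\frac1{q_j}\sum_uG_u\le\sum_{s,r}\mu_v(s,r)\big(A(s,r)-\theta_j\big)+\frac1{q_j}\sum_u\sum_a|\delta_u(a)|,
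$$

where $u$ ranges over the children of $v$. By (F2),

$$
0\le\big(\mathbf 1[s=\sigma_v]-\theta_{j+1}\big)-\big(A(s,r)-\theta_j\big)\le2 .
$$

Combining these inequalities and multiplying by $B_{j+1}$, we get

$$
B_j\sum_uG_u\le B_{j+1}G_v+2B_{j+1}\sum_{s,r}[-\mu_v(s,r)]_++B_j\sum_u\sum_a|\delta_u(a)| .
$$

When we sum over all internal nodes, the $G$ terms telescope, leaving only the leaves and the roots. At a root we have $\sigma_v=0$ and $\mu_v(0)=0$, so

$$
G_v=-\theta_h\mu_v(*)\le\sum_{s,r}[-\mu_v(s,r)]_+ .
$$

Hence $\sum_{v\text{ leaf}}G_v\le\Psi(w)$. ∎

The second lemma shows that an incomplete reading of the data does not reveal $\omega$. Its bound does not depend on the size of the forest.

**Lemma 2.** *Form a training set of size $n$ by applying a fixed map to the private examples, adding public examples, and ordering the result uniformly at random. Let $f=1-m/n>0$. For an algorithm that reads $m$ examples, the laws of its view under $\omega=0$ and $\omega=1$ are within $4q_0^{5/2}/\sqrt{Tf}$ in total variation.*

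*Proof.* We may assume that the stated bound is less than $1$. Suppose first that each example is revealed independently with probability $1-f$. The public examples carry no information, so we ignore them.

Let $\Lambda_{j,s}$ be the law of what is revealed below a node at level $j$ with symbol $s$. Define

$$
p_j=1-\sum_o\min_s\Lambda_{j,s}(o),
$$

where $o$ ranges over the possible observations. We can then sample $\Lambda_{j,s}$ as follows. With probability $p_j$ the node is *exposed*, and we sample from a law that may depend on $s$. Otherwise we sample from a law that does not depend on $s$.

At a leaf, the observation is the set $R$ of states whose example was not seen. Let $R_s$ be the number of its elements with symbol $s$. Averaging over $r_v$ gives

$$
\Lambda_{0,s}(R)=\frac{R_s}{Tf}\cdot f^{|R|}(1-f)^{Q-|R|}.
$$

Taking the $R_s$ to be independent $\mathrm{Bin}(T,f)$ variables, we obtain

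$$
p_0=\mathbb E\max_s\Big(1-\frac{R_s}{Tf}\Big)\le\Big(\sum_s\mathbb E\Big(1-\frac{R_s}{Tf}\Big)^2\Big)^{1/2}\le\sqrt{\frac{q_0}{Tf}} .
$$

At an internal node, the children are exposed independently of each other and of their symbols. If at most one child is exposed, then by (F1) the law of the observation does not depend on the symbol of the parent. Therefore

$$
p_{j+1}\le\binom{q_j}2p_j^2 .
$$

The numbers $y_j=2q_j^2p_j$ consequently satisfy $y_{j+1}\le y_j^2$, and $y_0\le2q_0^{5/2}/\sqrt{Tf}<1$. The total variation distance for the whole forest is at most $Mp_h\le y_h\le y_0$.

It remains to pass to exactly $m$ reads. Since the order is random, the algorithm sees a uniform sample without replacement, however it chooses its positions. In the independent model, the number of revealed examples is $\mathrm{Bin}(n,m/n)$. This number is independent of the true states, and it is at least $m$ with probability at least $1/2$. On that event we can simulate the algorithm exactly. The distance between its two views is therefore at most $2y_0$. ∎

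### The lower bound

It suffices to treat $m\ge n/2$. Indeed, suppose $m<n/2$. Take a training set of size $2m$, repeat it $\lfloor n/2m\rfloor$ times, and fill the remaining positions with zero vectors. Let $\rho\in[\frac12,1]$ be the fraction of positions occupied by the copies. For $n=\infty$, use the uniform distribution on the small set and take $\rho=1$. Each read of the large set costs at most one read of the small set, so

$$
\mathcal R(n,m,\lambda)\ge\rho\,\mathcal R(2m,m,\lambda/\rho).
$$

The claimed rates for the two sides agree up to a constant factor.

From now on, let $k=n-m\le n/2$ and $f=k/n$. Then $\Delta=\Theta(k/n^2)$. We prove the two terms of the bound separately.

**The first term.** Take $q_0=16$ and $T=\lceil C_1/f\rceil$, with $C_1$ large enough that the bound in Lemma 2 is at most $1/2$. Let $Z^+$ consist of $Z$ and the basis vectors of all leaf coordinates. Then $LQ\le|Z^+|=O(LT)$.

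When $\omega=0$, every $w$ satisfies

$$
\sum_{x\text{ private}}x^\top w=\sum_{v\text{ leaf}}\Big(\mu_v(\sigma_v,r_v)-\frac{Q+1}{2Q}\mu_v(*)\Big)\le\sum_{z\in Z^+}[-z^\top w]_+ . \tag{1}
$$

Here we used Lemma 1(b) and the inequality $\mu_v(\sigma_v,r_v)\le\mu_v(\sigma_v)+\sum_r[-\mu_v(\sigma_v,r)]_+$.

We add one more coordinate $w_0$, which serves to move the kink of the hinge loss to zero. The training set consists of:

- the example $\frac12(x,0)$ for each private $x$;
- the four examples $\frac12(z,1)$, $\frac12(0,-1)$, $\frac12(0,1)$, $\frac12(0,1)$ for each $z\in Z^+$;
- zero vectors in all remaining positions.

Since $n/T=\Theta(k)$ and $k\ge C_0$, we can choose $L=\Theta(n/T)$ so that these examples fit. Then $|Z^+|=\Theta(n)$. Hence $|Z^+|\ge4\lambda n$ if $C_0$ is large enough.

Let $F=nP$, and let $F_0$ be its value at $w=0$, $w_0=2$. This number does not depend on the true states. Put $t=1-w_0/2$. The four examples associated with $z$ have total loss

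$$
\big[t-\tfrac12z^\top w\big]_++[2-t]_++2[t]_+\ \ge\ \tfrac12[-z^\top w]_++2+[t]_+ .
$$

The regularization of $w_0$ contributes $2\lambda n(1-t)^2\ge2\lambda n-4\lambda n[t]_+$. Each private example has loss at least $1-\frac12x^\top w$. Adding these bounds and applying (1) shows that $F\ge F_0$ everywhere when $\omega=0$.

When $\omega=1$, take $w_0=2$ and $w=a\bar w$, where $a=\min\{T,1/(16\lambda n)\}$. By Lemma 1(a),

$$
F\le F_0-L(Q-1)\frac a{4Q}+\lambda nLa^2\le F_0-\frac{La}{16}.
$$

The optimal values in the two cases are therefore separated by

$$
\frac{La}{16n}=\Omega\Big(\frac aT\Big)=\Omega\Big(\min\Big\{1,\frac\Delta\lambda\Big\}\Big).
$$

Lemma 2 and the two-prior bound give the first term.

**The second term.** Let $d=1$ and $\beta=\max\{\sqrt{2\lambda},C_2/k\}$, where $C_2$ is a large constant. For large $C_0$ we have $\beta\le1$. Draw each example independently, equal to $-1$ with probability $\beta/8$ and to $\beta$ otherwise. Let $J$ be the number of examples equal to $-1$.

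By Chebyshev's inequality, $J\le n\beta/4$ with probability at least $1-8/C_2$. On this event the left derivative of $P$ at $1/\beta$ is

$$
\frac Jn-\Big(1-\frac Jn\Big)\beta+\frac\lambda\beta\le0,
$$

and the right derivative is positive. Hence

$$
P^*=\frac Jn\Big(1+\frac1\beta\Big)+\frac\lambda{2\beta^2}.
$$

We may assume that the estimator reads exactly $m$ examples. Given these, $J$ is a known number plus a $\mathrm{Bin}(k,\beta/8)$ variable. Since $k\beta\ge C_2$, with probability at least $1/2$ this variable is at distance $\Omega(\sqrt{k\beta})$ from any prescribed number. The expected error is therefore

$$
\Omega\Big(\frac1n\sqrt{\frac k\beta}\Big)=\Omega\Big(\min\Big\{\frac kn,\frac{\sqrt\Delta}{\lambda^{1/4}}\Big\}\Big).
$$

This completes the proof of Theorem 1. ∎

## 5 Applications

### 5.1 Linear SVM

Let $\epsilon$ and $\lambda$ be below a small constant. For $n=\infty$, Theorem 1 says that

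$$
\Theta\Big(\frac1{\lambda\epsilon}+\frac1{\sqrt\lambda\,\epsilon^2}\Big)
$$

examples are necessary and sufficient to estimate $P^*$ to accuracy $\epsilon$. Such a sample has size $m=\Omega(1/(\lambda\epsilon))$, so Prox-SDCA computes the estimate in time $\tilde O(dm)$.

For finite $n$, error at most $\epsilon$ forces $n-m=O(1+\lambda\epsilon n^2)$. Accelerated Prox-SDCA makes about $(\lambda\epsilon n)^{-1/2}$ passes over the data when this number is large. Apart from $O(1)$ examples, the fraction of the data that any algorithm can skip is thus at most of the order of the inverse square of that number of passes.

### 5.2 Logistic regression and the smooth hinge loss

**Corollary 1.** *Let $\phi\ge0$ be convex, with $\phi(a)\to0$ as $a\to\infty$, and let $\eta\in(0,1)$. There is a $c>0$ such that the following holds for large $n$ and $\lambda\le c/n$. No algorithm that reads $(1-\eta)n$ examples distinguishes*

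$$
P^*\le\eta\qquad\text{from}\qquad P^*\ge(1-\eta)\phi(0)
$$

*with advantage greater than $\eta$. For $n=\infty$, the same task requires $\Omega(1/\lambda)$ examples as $\lambda\to0$.*

*Proof.* Such a loss is nonincreasing. Choose $t>0$ with $\phi(t)\le\eta/2$. In the first case of Theorem 2, $P(tw)\le\eta/2+\lambda t^2Cn/2\le\eta$ if $c$ is small. In the second case, Jensen's inequality gives, for every $w$,

$$
P(w)\ge\frac1n\sum_i\alpha_i\phi(x_i^\top w)\ge(1-\eta)\phi(0).
$$

For $n=\infty$, use the uniform distribution on a hard training set of size $\lfloor c/\lambda\rfloor$. ∎

### 5.3 Log-concave features with arbitrary labels

**Corollary 2.** *Fix an admissible loss and $\rho,\epsilon>0$. Let $\xi\in\mathbb R^d$ be isotropic and log-concave, and let $y\in\{\pm1\}$ depend on $\xi$ in any way. Then*

$$
\min_u\ \mathbb E\,\phi(y\,\xi^\top u)+\frac\rho2\|u\|^2
$$

*can be estimated to accuracy $\epsilon$ from $O(d^{1-c})$ examples, where $c>0$ depends only on $\phi,\rho,\epsilon$.*

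*Proof.* The one-dimensional marginals of $\xi$ have uniformly exponential tails. In particular, $\mathbb E\|\xi\|^4\le(Cd)^2$ for a universal constant $C$. Apply Theorem 3 with $x=y\xi/\sqrt{Cd}$ and $\lambda=\rho/(Cd)$. ∎

## 6 Discussion and Open Problems

In the worst case, the optimal value of the SVM requires as many examples as a good predictor. Under exponential tails it requires polynomially fewer, and this tail exponent is the threshold for a polynomial saving. We leave three questions open.

**Open Problem 1.** Our decoder relies on a loss that vanishes on one side. For the absolute loss with bounded labels, can the optimal value be estimated from $o(1/\lambda)$ examples without assumptions on the distribution?

**Open Problem 2.** How does the best exponent $c$ in Theorem 3 depend on $K$ and $\epsilon$?

**Open Problem 3.** Theorem 1 concerns algorithms that read examples, as dual coordinate methods do. What is the complexity if an algorithm may also read a whole feature in one query, as primal coordinate methods do?

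## Appendix A: Proof of Theorem 2

We use the construction of Section 4 with $q_0\ge\max\{16,4/\eta\}$. Let $T_0$ be a large constant depending on $\eta$. Choose $L$ with $n/(2q_0T_0)\le L\le n/(q_0T_0)$, and set

$$
T=\Big\lfloor\frac{(1-\eta/4)n}{q_0L}\Big\rfloor\in[T_0/2,\,2T_0].
$$

For large $T_0$ we have

$$
(1-\eta/2)n\le LQ\le(1-\eta/4)n\qquad\text{and}\qquad|Z|\le\eta n/8 .
$$

Let $I$ be the set of private examples $x_{v,s,r}$ with $s\ne\sigma_v$. Its size is the fixed number $LQ(1-1/q_0)\ge(1-\eta)n$. Put $\beta=|Z|/|I|$, which is at most $1$.

The training set contains $\frac12(x,-\beta)$ for each private $x$, and $\frac12(z,1)$ for each $z\in Z$. The remaining positions, of which there are at least $|Z|$, contain $\frac12(0,1)$.

If $\omega=1$, then by Lemma 1(a) the vector $(8Q\bar w,2)$ gives every example a score of at least $1$. Its squared norm is at most $128Q^2L+4\le Cn$. This proves the first property.

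If $\omega=0$, then Lemma 1(b) gives, for every $w$,

$$
\sum_{x\in I}x^\top w=\sum_{v\text{ leaf}}\Big(\mu_v(\sigma_v)-\frac{Q+T}{2Q}\mu_v(*)\Big)\le\sum_{z\in Z}[-z^\top w]_+ .
$$

The right-hand side is the support function of the compact convex set $\{-\sum_z\alpha_zz:\alpha\in[0,1]^Z\}$. Hence $\sum_{x\in I}x+\sum_z\alpha_zz=0$ for some $\alpha\in[0,1]^Z$.

Give weight $1$ to the examples from $I$, and weight $\alpha_z$ to the example from $z$. Give total weight $|Z|-\sum_z\alpha_z$ to the copies of $\frac12(0,1)$, and weight $0$ to all other examples. The last coordinate then cancels as well. This proves the second property.

The third property follows from Lemma 2, since $f\ge\eta$ and $T\ge T_0/2$. ∎

## Appendix B: Proof of Theorem 3

In this proof, constants may depend on $\phi$, $K$ and $\epsilon$. Put $N=1/\lambda$, $z=\sqrt N x$ and $u=\sqrt\lambda\,w$. The objective becomes $P(u)=\mathbb E\phi(z^\top u)+\frac12\|u\|^2$. The tail assumption and Hölder's inequality give

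$$
\mathbb E\prod_{l=1}^k|z^\top u^l|\le2\,k!\,K^k\prod_{l=1}^k\|u^l\| \tag{2}
$$

for all fixed vectors $u^1,\dots,u^k$.

Replace $\phi$ by its Moreau envelope with parameter $\epsilon$, as in [1, Lemma 2]. The new loss is admissible and $(1/\epsilon)$-smooth, and $P^*$ changes by at most $\epsilon/2$. The objective is now $1$-strongly convex and $H$-smooth, with $H=1+4K^2/\epsilon$. Its minimizer satisfies $\|u^*\|\le\sqrt2$.

**Bias.** Apply Bernstein's theorem with $a=1/(8K)$ to obtain polynomials $\psi_0$ for $\phi$ and $\psi_1$ for $\phi'$. Whenever $\|u\|\le4$, both approximation errors at $z^\top u$ have mean square at most $2\delta^2$. Define

$$
u_0=0,\qquad u_{t+1}=u_t-\frac1H\Big(u_t+\mathbb E[\psi_1(z^\top u_t)z]\Big).
$$

When $\|u_t\|\le4$, Cauchy–Schwarz shows that this is a gradient step whose gradient has error at most $3K\delta$. An exact step contracts the distance to $u^*$ by the factor $1-1/H$. If $3K\delta\le1$, induction therefore gives

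$$
\|u_t-u^*\|\le\sqrt2\,(1-1/H)^t+3K\delta\qquad\text{and}\qquad\|u_t\|\le4 .
$$

We can thus choose constants $\delta$ and $t^*$ so that

$$
V=\mathbb E\psi_0(z^\top u_{t^*})+\tfrac12\|u_{t^*}\|^2
$$

is within $\epsilon/4$ of the smoothed optimal value.

Let $\hat u_t$ be the output of Iterate$(t)$. Independence and induction give $\mathbb E\hat u_t=u_t$, and then $\mathbb E\hat P=V$.

**Variance.** Let $S_t=1+\mathbb E\|\hat u_t\|^2$, and let $\sigma_t$ be the operator norm of the covariance of $\hat u_t$. Consider a call to Iterate$(t+1)$, and write

$$
Y=\psi_1[z;u^1,\dots,u^p]\,z,\qquad\Gamma=\prod_{l=1}^p(1+\|u^l\|^2).
$$

By independence, $\mathbb E\Gamma=S_t^p$. Condition on the $u^l$. By (2), Cauchy–Schwarz and $\mathbb E\|z\|^4\le N^2$, every unit vector $v$ satisfies

$$
\mathbb E_z(v^\top Y)^2\le C\Gamma,\qquad\mathbb E_z\|Y\|^2\le CN\Gamma .
$$

The first inequality also gives $\|\mathbb E_zY\|^2\le C\Gamma$. Averaging $b$ independent copies of $Y$ therefore yields

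$$
S_{t+1}\le C(1+N/b)S_t^p. \tag{3}
$$

Next, the conditional mean $\mathbb E_z[v^\top Y]$ is affine in each $u^l$. By (2), its gradient in $u^l$ has squared norm at most $C\prod_{l'\ne l}(1+\|u^{l'}\|^2)$. The Efron–Stein inequality bounds its variance by $C\sigma_tS_t^p$. Adding the conditional variance of the batch average and the contribution of $u^0$, we get

$$
\sigma_{t+1}\le CS_t^p(\sigma_t+1/b). \tag{4}
$$

The same argument applies to both terms of $\hat P$. It gives $\operatorname{Var}\hat P\le CS_{t^*}^p(\sigma_{t^*}+1/b)$.

Starting from $S_0=1$ and $\sigma_0=0$, apply (3) and (4) a constant number of times. For some constant $A$, we obtain

$$
\operatorname{Var}\hat P\le\frac{C(1+N/b)^A}{b}.
$$

Take $b=\lceil C'N^{A/(A+1)}\rceil$ with $C'$ large. Then the variance is at most $\epsilon^2/16$, and the total expected error is at most $\epsilon$.

The recursion makes a constant number of calls, so it uses $O(b)$ examples and $O(bd)$ time. The theorem follows with $c=1/(A+1)$. ∎

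## Appendix C: Proof of Theorem 4

**Two laws with equal moments.** Consider the two probability densities proportional to

$$
e^{-|t|^\tau}\Big(1\pm\cos\big(\tan(\pi\tau/2)\,|t|^\tau\big)\Big).
$$

Their odd moments vanish. Their even moments agree, because

$$
\int_0^\infty t^{2k}e^{-(1+i\tan(\pi\tau/2))t^\tau}dt=\frac1\tau\,\Gamma\Big(\frac{2k+1}\tau\Big)\big(1+i\tan(\pi\tau/2)\big)^{-(2k+1)/\tau}
$$

is purely imaginary. This is a classical example of an indeterminate moment problem. Shift both laws by $1$, and call the results $\nu_0$ and $\nu_1$.

For independent $s\sim\nu_\omega$ and $g\sim\mathcal N(0,1)$, define

$$
\ell_\omega(t)=\mathbb E[1-t(s+g)]_+,\qquad V_\omega(\rho)=\min_t\Big(\ell_\omega(t)+\frac\rho2t^2\Big).
$$

We claim that $V_0(\rho)\ne V_1(\rho)$ for some $\rho>0$. The minimizer $t_\omega(\rho)$ is positive, since $\ell_\omega'(0)=-1$. It is continuous in $\rho$ and tends to zero as $\rho\to\infty$. Moreover, $V_\omega'(\rho)=t_\omega(\rho)^2/2$.

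If $V_0\equiv V_1$, it follows that $\ell_0=\ell_1$ on an interval of positive numbers. Since $\ell_\omega(t)=t\,\mathbb E[1/t-s-g]_+$, the two densities of $s+g$ then agree on an interval. These densities are analytic, so they agree everywhere. This forces $\nu_0=\nu_1$, a contradiction. Fix a value of $\rho$ as in the claim.

**The hard distributions.** Let $d=\lfloor\rho/(2\lambda)\rfloor$, and draw a hidden vector $v\sim\mathcal N(0,I_d/d)$ once. Each example is generated from

$$
z=sv+g,\qquad s\sim\nu_\omega,\quad g\sim\mathcal N(0,I_d).
$$

Set $x=\sqrt{\lambda/\rho}\,z$, replacing it by zero if its norm exceeds $1$. When $\|v\|\le2$, this distribution has $(K,\tau)$-tails, with $K$ depending only on $\tau$.

Without the truncation, the objective can be written as $\mathbb E[1-z^\top u]_++\frac\rho2\|u\|^2$. By Jensen's inequality, its minimizer is parallel to $v$. As $\lambda\to0$, we have $\|v\|\to1$ in probability, and truncation occurs with probability $o(1)$. By Cauchy–Schwarz, truncation changes the objective by $o(1)$ on the ball $\|u\|\le\sqrt{2/\rho}$, which contains the minimizers. Therefore $P^*\to V_\omega(\rho)$ in probability.

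By the argument of the two-prior bound, it remains to show that the two laws of $(z_1,\dots,z_m)$ are at distance $o(1)$ when $m\le(1/\lambda)^{1-c}$. Any $\epsilon<|V_0(\rho)-V_1(\rho)|/8$ will then do.

**Indistinguishability.** We change the laws of $s_1,\dots,s_m$ from $\nu_0$ to $\nu_1$ one at a time. At step $i$, condition on all pairs $(s_j,z_j)$ with $j\ne i$. The posterior of $v$ is $\mathcal N(\hat v,I_d/d')$, where $d'=d+\sum_{j\ne i}s_j^2$.

Given only the $s_j$, the vector $\hat v$ is a centered Gaussian with covariance $(1/d-1/d')I_d$. Since both laws have moments of all orders,

$$
\mathbb E\|\hat v\|^k\le C_k(m/d)^{k/2}\qquad\text{for every }k .
$$

Given also $s_i=s$, the vector $z_i$ has the density $p_s$ of $\mathcal N(s\hat v,\zeta I_d)$, where $\zeta=1+s^2/d'$. Put $R=(\|\hat v\|+d^{-1/4})^{-1}$. For large $d$, the formula for $p_s$ is analytic in the complex disc $|s|\le R$, and $|\zeta-1|\le d^{-1/2}$ there. Completing the square gives

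$$
\|p_s\|_{L^1}=(\cos\arg\zeta)^{-d/2}\exp\Big(\frac{(\operatorname{Im}s)^2\|\hat v\|^2}{2\operatorname{Re}\zeta}\Big)=O(1)
$$

on this disc. By Cauchy's formula, the $j$th Taylor coefficient of $p_s$ at $s=0$ has $L^1$ norm $O(R^{-j})$.

The Taylor polynomial of degree $k-1$ therefore approximates $p_s$ within $C_k(|s|/R)^k$ in $L^1$, for every real $s$. For $|s|\le R/2$, this follows by summing the remaining series. For $|s|>R/2$, it follows from the triangle inequality and $\|p_s\|_{L^1}=1$.

This polynomial has the same integral under $\nu_0$ and $\nu_1$. One step thus changes the law of the sample by at most $C_k\mathbb ER^{-k}$ in total variation. All $m$ steps together change it by at most

$$
C_k\,m\Big((m/d)^{k/2}+d^{-k/4}\Big).
$$

For $m=O(d^{1-c})$ and a sufficiently large fixed $k$, this tends to zero. ∎
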